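# Finite Termination of Backpropagation with Adaptive Learning Rate and Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Backpropagation with momentum has two free parameters per step. We study what can be achieved, in exact arithmetic, by adapting both. Let the cost be a differentiable convex function of $n$ weights whose set of minima is nonempty and bounded. We prove that from every starting point there are positive learning rates and real momenta that lower the cost at each step and reach an exact minimum in at most $n$ steps. This bound is sharp, and it extends the finite termination of conjugate gradients from quadratic to convex functions. For a real-analytic cost that attains its infimum, convex or not, $2n$ steps with parameters of either sign reach a *global* minimum from almost every starting point. If the sublevel sets are also bounded, small positive learning rates and momenta between 0 and 1 come arbitrarily close to the minimal cost from almost every initial position and velocity. These are existence theorems. We also give a randomized rule that chooses signed parameters from its own observations. For a convex analytic cost with a Lipschitz gradient and a minimum, and for almost every start, its best error after $T$ steps is almost surely below $2^{-T/(192n^2)}$ for all large $T$.

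**Keywords:** Backpropagation, Momentum, Self-adaptation, Conjugate gradients, Finite termination, Local minima.

## 1 Introduction

A neural network is trained by lowering a cost function $E$ of its weights $\mathbf w\in\mathbb R^n$. Backpropagation with momentum (Polyak, 1964; Rumelhart et al., 1986) does this through

$$\mathbf w_{t+1}=\mathbf w_t+\Delta\mathbf w_{t+1},\qquad \Delta\mathbf w_{t+1}=-\eta_t\nabla E(\mathbf w_t)+\alpha_t\,\Delta\mathbf w_t , \tag{1}$$

where $\eta_t$ is the learning rate and $\alpha_t$ the momentum. With constant parameters the procedure is slow in narrow valleys and near flat minima, and it may settle in a minimum that is only local. We ask whether these defects belong to the recursion (1) itself or only to the way its parameters are chosen.

Salomon and van Hemmen (1996) let both parameters evolve by mutation and selection. They proved convergence of their learning-rate rule on a parabola and found experimentally that adapting the momentum as well gives a large further gain. They closed with two problems: how to deal with local minima, and what the optimal strategy for adapting several parameters is.

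We determine the worst-case number of steps of the best strategy. For convex cost functions with a nonempty bounded set of minima it is exactly $n$. For analytic cost functions that attain their infimum, and almost every start, it lies between $n$ and $2n$, and the minimum reached is global. Here the best strategy may depend on the whole function $E$ and may use negative parameters. Before giving details we review what was known.

Hestenes and Stiefel (1952) showed that conjugate gradients, a special case of (1), minimize a positive-definite quadratic form in $n$ steps. Boland et al. (1979) extended this to certain nonlinear rescalings of a quadratic form. For more general functions Cohen (1972) proved that restarted conjugate gradients square the error every $n$ steps near a nondegenerate minimum. Miele and Cantrell (1969) proposed to optimize both parameters at each step. We know of no finite termination theorem for (1) on general convex functions.

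Goujaud et al. (2023) proved that constant parameters cannot give (1) an accelerated rate on the class of smooth strongly convex functions. A varying learning rate helps even without momentum. Altschuler and Parrilo (2023) lowered the exponent of the condition number from 1 to about 0.79. Kelner et al. (2021) obtained a polylogarithmic dependence for sums of a few non-interacting, well-conditioned functions. Davis et al. (2024) obtained nearly linear local convergence at minima with fourth-order growth.

The question closest to ours is that of Mudrik et al. (2026), who regard first-order optimization as minimum-time control. They identify the minimum time for quadratic forms and give a reachability test, in terms of spans of gradients, for other functions. Josz and Ouyang (2025) study which local minima can be limits of gradient descent. We fix the starting point, allow only the single memory vector in (1), and bound the number of steps by the dimension alone.

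The number of steps is only part of the cost of learning, since the parameters must also be found. Section 3 concerns the existence of good parameters. Section 4 treats procedures that search for them.

## 2 Adaptation of learning rate and momentum

A *schedule* is a finite sequence of real pairs $(\eta_t,\alpha_t)$. Unless stated otherwise the procedure starts from rest, $\Delta\mathbf w_0=0$. We write $E^*=\inf E$ and $\mathbf e(\mathbf w)=\nabla E(\mathbf w)/|\nabla E(\mathbf w)|$. We use two descriptions of (1).

### A Line searches

Given angles $\theta_1,\theta_2,\dots$, put $\mathbf d_0=-\mathbf e(\mathbf w_0)$ and continue by

$$\mathbf w_j\in\operatorname*{arg\,min}_{\mathbf w_{j-1}+\mathbb R\mathbf d_{j-1}}E,\qquad \mathbf d_j=\cos\theta_j\,\mathbf d_{j-1}-\sin\theta_j\,\mathbf e(\mathbf w_j), \tag{2}$$

until the gradient vanishes. We call this a *chain*. Since $\mathbf e(\mathbf w_j)$ is orthogonal to $\mathbf d_{j-1}$, every $\mathbf d_j$ is a unit vector. The angle fixes the ratio of momentum to learning rate, and the line search fixes their size.

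### B Kicks and drifts

On pairs $\mathbf x=(\mathbf w,\mathbf p)$ of weights and velocity define the *kick* and the *drift*,

$$K_a(\mathbf w,\mathbf p)=(\mathbf w,\ \mathbf p-a\nabla E(\mathbf w)),\qquad D_b(\mathbf w,\mathbf p)=(\mathbf w+b\,\mathbf p,\ \mathbf p). \tag{3}$$

For $\sigma=(a_1,b_1,\dots,a_k,b_k)$ let $\Phi_\sigma=D_{b_k}K_{a_k}\cdots D_{b_1}K_{a_1}$. Start at $(\mathbf w_0,\Delta\mathbf w_0)$ and put $b_0=1$. If no $b_j$ vanishes, the successive weights satisfy (1) with

$$\eta_{j-1}=a_jb_j,\qquad \alpha_{j-1}=b_j/b_{j-1}. \tag{4}$$

A vanishing drift can be omitted and the adjacent kicks merged. Thus a product containing $k$ drifts is realized by at most $k$ steps.

Since $K_a^{-1}=K_{-a}$ and $D_b^{-1}=D_{-b}$, the maps $\Phi_\sigma$ form a group $G$. In particular, the procedure can retrace its own orbit exactly.

## 3 Termination proofs and step counts

In this section we state the results and explain the ideas. Complete proofs are in the Appendix.

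### 3.1 Two- and three-dimensional case

Let $E$ be differentiable and strictly convex, with minimum $\mathbf w^*$. In two dimensions the second line in (2) can have any direction, so it can be aimed at $\mathbf w^*$. As an example take

$$E(x,y)=x^2-2xy+2y^2+4\max(0,-x-y)^2,\qquad \mathbf w_0=(-2,1).$$

The initial gradient is $(-14,0)$. The line search gives $\mathbf w_1=(1,1)$, where the gradient is $(0,2)$. The only second step that reaches the minimum $(0,0)$ has $\eta_1=1/2$ and $\alpha_1=-1/3$. Negative momentum can therefore be necessary for a chain to terminate in $n$ steps.

In three dimensions the third line can be aimed at $\mathbf w^*$ precisely when

$$\det\bigl(\mathbf d_1,\ \nabla E(\mathbf w_2),\ \mathbf w^*-\mathbf w_2\bigr)=0. \tag{5}$$

Increasing $\theta_1$ by $\pi$ reverses $\mathbf d_1$ but leaves the second line, and hence $\mathbf w_2$, unchanged. The determinant changes sign, so (5) has a solution.

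### 3.2 n-dimensional case

The same symmetry works in every dimension, with a theorem of Borsuk–Ulam type in place of the change of sign.

**Theorem 1** Let $E:\mathbb R^n\to\mathbb R$ be convex and differentiable, with a nonempty bounded set of minima. For every $\mathbf w_0$ there is a schedule of at most $n$ steps, with $\eta_t>0$ and $\alpha_t\in\mathbb R$, that ends at a minimum of $E$. Each step is an exact line search and strictly lowers the cost.

The number $n$ cannot be reduced. Let $E=\frac12\sum_i\lambda_iw_i^2$ with distinct $\lambda_i>0$. After $T$ steps of any schedule, $w_{T,i}=q(\lambda_i)\,w_{0,i}$ for a polynomial $q$ of degree at most $T$ with $q(0)=1$. If no $w_{0,i}$ vanishes, then $\mathbf w_T=0$ requires $T\ge n$. Measured by the best schedule, no function in Theorem 1 is harder than a quadratic form.

### 3.3 Local minima

The squared error of a feed-forward network with logistic or hyperbolic-tangent units on a finite training set is real-analytic, but in general not convex. The next theorem covers every such architecture and training set.

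**Theorem 2** Let $E:\mathbb R^n\to\mathbb R$ be real-analytic. There is an open set $\Omega$, whose complement has measure zero, with the following property. For every $\mathbf w_0\in\Omega$ and every $\mathbf z\in\mathbb R^n$, some schedule of $T\le 2n$ steps, with parameters of either sign, gives $E(\mathbf w_T)=E(\mathbf z)$. In particular, $2n$ steps reach a global minimum if one exists, and in any case they come arbitrarily close to $E^*$.

The quadratic example shows that $2n$ is optimal up to a factor two. Some starting points must be excluded, since a critical point is never left. For $n\ge2$ analyticity cannot be weakened to smoothness. Indeed, if $E$ depends only on $w_1$ in a tube around the first axis, an orbit that starts in the tube stays on a line, however low $E$ is elsewhere.

The schedule is built as follows. Run $n$ steps with slightly mutated parameters $\sigma+\mathbf c$, and retrace them with the unmutated parameters $\sigma\in\mathbb R^{2n}$. We call the result

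$$\chi(\mathbf c)=\Phi_\sigma^{-1}\,\Phi_{\sigma+\mathbf c}\,(\mathbf w_0,0) \tag{6}$$

an *echo*. It returns almost to $\mathbf w_0$, with a small residual velocity. One long drift turns this velocity into a jump. For almost every $\sigma$, the possible jumps include a linear space $U(\mathbf w_0)$ defined in the Appendix.

This space may be smaller than $\mathbb R^n$. For a rotationally symmetric cost it is the radial line. The main point of the proof is that, for $\mathbf w_0\in\Omega$, the missing directions do not matter: $E$ takes *all* its values on $\mathbf w_0+U(\mathbf w_0)$.

### 3.4 Momentum between zero and one

The last step of this construction uses a very large momentum. If we give up the bound on the number of steps, the customary parameter range suffices.

**Theorem 3** Let $E:\mathbb R^n\to\mathbb R$ be real-analytic with bounded sublevel sets. For almost every pair $(\mathbf w_0,\Delta\mathbf w_0)$ and all $\varepsilon,\bar\eta>0$, there is a finite schedule with $0<\eta_t<\bar\eta$ and $0<\alpha_t<1$ such that $E(\mathbf w_T)<E^*+\varepsilon$.

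Weight decay makes the sublevel sets of a network bounded. The initial velocity in Theorem 3 may be arbitrarily small, but we make no claim for a start exactly from rest. The proof uses conservation of phase-space volume in place of retracing.

## 4 Performance

We now turn to procedures that are not told the cost function. The statements in this section are again theorems. We report no simulations.

### A Selection of schedules

Keep one schedule of $2n$ steps. In each generation produce a mutant, run it from $\mathbf w_0$, and keep whichever schedule ends at the lower cost. Assume that, with a fixed positive probability and independently of the past, the mutant is drawn from a fixed, everywhere positive density on $\mathbb R^{4n}$. The other mutations are arbitrary.

**Corollary 4** For real-analytic $E$ and $\mathbf w_0\in\Omega$, the selected cost converges to $E^*$ almost surely.

**Proof.** The final cost is continuous in the schedule, and a shorter schedule can be padded with steps $\eta=\alpha=0$. By Theorem 2, the schedules that end below any given level above $E^*$ form a nonempty open set. Almost surely one of them is eventually drawn. □

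Thus selection of learning rates and momenta alone overcomes local minima, without noise on the weights and without new starting points. The corollary gives no bound on the number of generations.

### B A rate that depends only on the dimension

Let $\mathbf y_\delta(\mathbf c)$ be the weight component of $D_{1/\delta}\,\chi(\delta\mathbf c)$. Let $J$ be the $n\times2n$ derivative at $0$ of the velocity component of $\chi$. Taylor's formula gives, for $|\delta\mathbf c|\le1$,

$$\mathbf y_\delta(\mathbf c)=\mathbf w_0+J\mathbf c+O\bigl(\delta(1+|\mathbf c|^2)\bigr). \tag{7}$$

The weights are therefore asymptotically an affine function of the mutation. A convex problem in the weights becomes a convex problem in the parameters, which can be solved by cutting planes.

**Theorem 5** For each $n$ there is a randomized rule that chooses real $\eta_t,\alpha_t$ from the weights, costs and gradients seen along its own orbit, and has the following property. Let $E$ be convex and real-analytic, with a Lipschitz gradient and a minimum, and let $\mathbf w_0\in\Omega$. Then, almost surely, for all sufficiently large $T$,

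$$\min_{t\le T}E(\mathbf w_t)-E^*\le 2^{-T/(192\,n^2)}. \tag{8}$$

The rule follows a single orbit of (1), so $T$ counts all evaluations of the cost and its gradient. The exponent involves no condition number, and the minimum may be arbitrarily degenerate. The time from which (8) holds does depend on $E$, on $\mathbf w_0$ and on the random choice. We do not count the rule's internal computations, and its cancellations require high precision.

## 5 Conclusion

The recursion (1) is far more powerful than its behavior with constant parameters suggests. Under the hypotheses stated above:

- A convex cost can be minimized exactly and monotonically in $n$ steps, and $n$ is optimal.
- An analytic cost can be minimized globally in $2n$ steps from almost every start.
- With more steps and almost any initial velocity, the customary parameter range suffices to approach the minimal cost.
- On convex analytic costs, adaptation from observations alone gives an asymptotic rate that depends only on $n$.

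Several problems remain. Our proof of Theorem 1 gives no efficient way to compute the angles. We do not know whether a number of steps bounded in terms of $n$ suffices with nonnegative parameters, or whether $2n$ in Theorem 2 can be lowered to $n$. Nor do we know whether a numerically robust rule can attain (8).

## Appendix

### Convex cost functions

We begin with a topological lemma. Its proof follows the parity proof of the Borsuk–Ulam theorem (Bárány, 1980).

On the torus $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$ define $\gamma_j$, for $j<n$, by

$$\theta_j\mapsto\theta_j+\pi,\qquad \theta_{j+1}\mapsto\pi-\theta_{j+1},$$

with the other angles unchanged. Let $\gamma_n$ add $\pi$ to $\theta_n$.

**Lemma 6** Let $F:\mathbb T^n\to\mathbb R^n$ be continuous, with $F\circ\gamma_j=F$ for $j<n$ and $F\circ\gamma_n=-F$. Then $F$ has a zero.

**Proof.** The $\gamma_j$ are commuting involutions. A nonempty product of distinct $\gamma$'s whose smallest index is $j$ shifts $\theta_j$ by $\pi$. Hence they generate a group $\Gamma$ of order $2^n$ that acts freely, and $M=\mathbb T^n/\Gamma$ is a closed $n$-manifold.

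Let $\gamma_n$ act on $\mathbb R^n$ by $-1$ and the other generators act trivially. Maps with the stated symmetry are then the sections of the rank-$n$ vector bundle $(\mathbb T^n\times\mathbb R^n)/\Gamma$ over $M$. Any two sections are homotopic. By homotopy invariance of the mod 2 intersection number (Guillemin and Pollack, 1974, Chapter 2), all smooth sections transverse to the zero section have the same number of zeros mod 2.

The map with components

$$F^0_j(\theta)=\sin\theta_j\prod_{i>j}\cos\theta_i,\qquad 1\le j\le n,$$

has the required symmetry. Reading its components from the last to the first, we see that it vanishes exactly when all $\sin\theta_j=0$. At these points its Jacobian is diagonal with entries $\pm1$. The $2^n$ zeros form one orbit of $\Gamma$, so the corresponding section has exactly one zero, and this zero is transverse.

A continuous section without zeros could be approximated by a smooth section without zeros, which would have the wrong parity. □

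**Proof of Theorem 1.** The hypotheses imply that $\nabla E$ is continuous and that all sublevel sets are bounded. We first find a chain (2) that ends at a minimum $\mathbf w_T$ with $T\le n$.

Suppose that $E$ is strictly convex. The minimum on a line is then unique and depends continuously on the line. Assume that no choice of angles makes any of $\mathbf w_0,\dots,\mathbf w_n$ a minimum of $E$. Then $\mathbf d_0,\dots,\mathbf d_n$ are continuous functions on $\mathbb T^n$, all of length one.

The map $\gamma_j$ leaves $\mathbf w_j$ and $\mathbf d_{j-1}$ unchanged and reverses $\mathbf d_j$. For $j<n$, the next line and its minimum $\mathbf w_{j+1}$ are therefore unchanged. Moreover, $\cos\theta_{j+1}$ changes sign while $\sin\theta_{j+1}$ does not. So $\mathbf d_{j+1}$ and everything after it are unchanged. Thus $F=\mathbf d_n$ satisfies the hypotheses of Lemma 6, which contradicts $|\mathbf d_n|=1$.

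For general $E$, apply this result to $E(\mathbf w)+|\mathbf w|^2/k$ for $k=1,2,\dots$. All the resulting chains lie in the compact set $\{E\le E(\mathbf w_0)+|\mathbf w_0|^2\}$. Pass to a subsequence along which their length is constant and their points, directions and angles converge. The gradient of $E$ vanishes at the last limit point. Up to the first limit point at which it vanishes, the relations (2) pass to the limit. This gives the required chain for $E$.

It remains to read off the parameters. If $0<j<T$ and $\sin\theta_j=0$, the line does not change at $\mathbf w_j$, and we delete that point. Every retained point after $\mathbf w_0$ still minimizes $E$ on the line along which it is reached. The first step is a nonzero step of steepest descent.

At any other retained point $\mathbf w_j$ with $j<T$ we have

$$\nabla E(\mathbf w_j)\cdot\mathbf d_j=-\sin\theta_j\,|\nabla E(\mathbf w_j)|\ne0 .$$

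By convexity, the next step is $s\,\mathbf d_j$ with $s\sin\theta_j>0$, and it strictly lowers $E$. The preceding step is a nonzero multiple of $\mathbf d_{j-1}$. Hence the step has the form (1), with learning rate $s\sin\theta_j/|\nabla E(\mathbf w_j)|>0$. □

### Analytic cost functions

From now on $E$ is real-analytic and, to exclude a trivial case, not constant. We also regard it as a function of $\mathbf x=(\mathbf w,\mathbf p)$ that does not depend on $\mathbf p$.

For a function $h(\mathbf w,\mathbf p)$ let $X_h=(\nabla_{\mathbf p}h,-\nabla_{\mathbf w}h)$ be its Hamiltonian vector field. Kicks and drifts are the flows of $X_E$ and $X_P$, where $P=\frac12|\mathbf p|^2$. Every $\Phi\in G$ is therefore an analytic symplectic diffeomorphism. We use two standard consequences (Arnold, 1989): $\Phi$ preserves volume, and

$$a\mapsto\Phi^{-1}K_a\Phi\quad\text{is the flow of }X_{E\circ\Phi}. \tag{9}$$

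For $s\ne0$, let $\Phi^s\in G$ be obtained from $\Phi$ by replacing each $K_a$ by $K_{a/s}$ and each $D_b$ by $D_{sb}$. This only changes the unit of velocity, so

$$E(\Phi^s(\mathbf w,\mathbf p))=E(\Phi(\mathbf w,s\mathbf p)). \tag{10}$$

Let $E_\Phi(\mathbf w)=E(\Phi(\mathbf w,0))$ be the cost at the end of a run from rest. Let $\mathcal A$ be the linear span of all functions $E_\Phi$ with $\Phi\in G$. It contains $E$. Define

$$U(\mathbf w)=\{\nabla f(\mathbf w):f\in\mathcal A\},\qquad m=\max_{\mathbf w}\dim U(\mathbf w),\qquad \Omega=\{\mathbf w:\dim U(\mathbf w)=m\}.$$

The set $\Omega$ is open. Its complement lies in the zero set of an analytic Gram determinant that does not vanish identically, so it has measure zero.

Write $\mathbf w\sim\mathbf w'$ if $f(\mathbf w)=f(\mathbf w')$ for all $f\in\mathcal A$. The next lemma uses the fact that a perturbed time reversal computes a gradient. The same fact underlies the Hamiltonian echo of López-Pastor and Marquardt (2023).

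**Lemma 7** If $\mathbf w\sim\mathbf w'$ and $f\in\mathcal A$, then $\mathbf w+\nabla f(\mathbf w)\sim\mathbf w'+\nabla f(\mathbf w')$. Moreover, $\dim U(\mathbf w)=\dim U(\mathbf w')$.

**Proof.** Write $f=\sum_ic_iE_{\Phi_i}$, and let $R_\delta\in G$ be the product of the maps $\Phi_i^{-1}K_{-\delta c_i}\Phi_i$. By (9), for every $\mathbf v\in\mathbb R^n$,

$$R_\delta(\mathbf v,0)=\bigl(\mathbf v+O(\delta),\ \delta\,\nabla f(\mathbf v)+O(\delta^2)\bigr).$$

So $\Psi_\delta=D_{1/\delta}R_\delta$ satisfies $\Psi_\delta(\mathbf v,0)\to(\mathbf v+\nabla f(\mathbf v),0)$ as $\delta\to0$. Consequently, for each $\Phi\in G$,

$$E_\Phi(\mathbf v+\nabla f(\mathbf v))=\lim_{\delta\to0}E_{\Phi\Psi_\delta}(\mathbf v).$$

The map $\Psi_\delta$ does not depend on $\mathbf v$. Hence the right-hand side is the same for $\mathbf v=\mathbf w$ and $\mathbf v=\mathbf w'$, which proves the first claim.

Applying it to $sf$ gives $g(\mathbf w+s\nabla f(\mathbf w))=g(\mathbf w'+s\nabla f(\mathbf w'))$ for all $g\in\mathcal A$. Differentiation at $s=0$ shows that $\nabla g\cdot\nabla f$ has the same value at $\mathbf w$ and $\mathbf w'$. All Gram matrices of gradients therefore agree at the two points, and so do their ranks. □

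The following nearest-point argument is modeled on the proof that the normal space of an orbit of a compact linear group meets every orbit (see Dadok, 1985). Here the equivalence classes take the place of the orbits.

**Lemma 8** If $\mathbf w_0\in\Omega$, then $E$ takes all its values on $\mathbf w_0+U(\mathbf w_0)$.

**Proof.** Let $\mathbf z\in\mathbb R^n$. The class $C=\{\mathbf w:\mathbf w\sim\mathbf w_0\}$ is closed and nonempty, so it contains a point $\mathbf w'$ nearest to $\mathbf z$. By Lemma 7, $\dim U(\mathbf w')=m$.

Choose $f_1,\dots,f_m\in\mathcal A$ with independent gradients at $\mathbf w'$. Since $m$ is maximal, these gradients span $U$ throughout a neighborhood of $\mathbf w'$. Near $\mathbf w'$ the equations $f_i=f_i(\mathbf w')$ define a connected submanifold $S$ whose normal space is $U$ at each point. Every $f\in\mathcal A$ is thus constant on $S$, and so $S\subset C$.

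Since $\mathbf w'$ is a point of $S$ nearest to $\mathbf z$, the vector $\mathbf z-\mathbf w'$ is normal to $S$. That is, $\mathbf z=\mathbf w'+\nabla f(\mathbf w')$ for some $f\in\mathcal A$. Lemma 7 gives $\mathbf z\sim\mathbf w_0+\nabla f(\mathbf w_0)$. As $E\in\mathcal A$, these two points have the same cost. □

The definition of $U$ involves arbitrarily long runs. We now show that one echo of $n$ steps is enough. The rank argument is that of Krener (1974). Reachable velocities of mechanical control systems have been studied in general by Lewis and Murray (1997).

**Lemma 9** Fix $\mathbf w_0$. For almost every $\sigma\in\mathbb R^{2n}$ the echo (6) has the following properties. The range of $J$ contains $U(\mathbf w_0)$. For every $\mathbf u\in U(\mathbf w_0)$ there are $\delta>0$ and $\mathbf c$ with $\chi(\mathbf c)=(\mathbf w_0,\delta\mathbf u)$.

**Proof.** Apply kicks and drifts alternately to $(\mathbf w_0,0)$, beginning with a kick and using the parameters $\tau_1,\dots,\tau_k$. Call the result $\psi_k(\tau)$. Let $r_k$ be the maximal rank of the analytic map $\psi_k$. The sequence $r_k$ is nondecreasing. Let $r\le2n$ be its maximum. We claim that $r_{2n}=r$.

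Suppose that $r_{k+1}=r_k$ for some $k\ge1$, and choose $\tau$ at which $\psi_k$ has rank $r_k$. By the constant rank theorem, $\psi_k$ maps a neighborhood of $\tau$ onto a submanifold $N_k$ of dimension $r_k$. One of the fields $X_E$, $X_P$ is tangent to $N_k$, because it equals $\partial\psi_k/\partial\tau_k$. The other is tangent as well, since otherwise $\psi_{k+1}$ would have rank $r_k+1$ somewhere.

Both flows therefore preserve $N_k$ for short times. For every $l$, the map $\psi_{k+l}$ sends a neighborhood of $(\tau,0)$ into $N_k$. Its rank is at most $r_k$ on this open set and, by analyticity, everywhere. Hence $r_k=r$.

So $r_k$ increases strictly until it reaches $r$. If $\nabla E(\mathbf w_0)\neq0$, then $r_1=1$ and the claim follows. Otherwise $(\mathbf w_0,0)$ is fixed by $G$ and $r=0$.

By analyticity, $\psi_{2n}$ has rank $r$ at almost every $\sigma$. Fix such a $\sigma$. Then $\chi$ has constant rank $r$ near $0$ and maps a neighborhood of $0$ onto an $r$-dimensional submanifold $N$ through $(\mathbf w_0,0)$.

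Every field $X_{E\circ\Phi}$ with $\Phi\in G$ is tangent to $N$. Otherwise, by (9), the map $(\mathbf c,a)\mapsto\Phi^{-1}K_a\Phi\,\chi(\mathbf c)$ would have rank $r+1$ somewhere. This is impossible, because that map is the restriction of some $\psi_k$ to an affine space of parameters.

Apply this to $\Phi^s$ and write $h=E\circ\Phi$. By (10), the field

$$\bigl(s\,(\nabla_{\mathbf p}h)(\mathbf w,s\mathbf p),\ -(\nabla_{\mathbf w}h)(\mathbf w,s\mathbf p)\bigr)$$

is tangent to $N$ for every $s\neq0$. So is its limit $(0,-\nabla E_\Phi(\mathbf w))$ as $s\to0$. By linearity, $(0,\nabla f(\mathbf w))$ is tangent to $N$ for every $f\in\mathcal A$.

Tangency at $(\mathbf w_0,0)$ shows that $\nabla f(\mathbf w_0)$ lies in the range of $J$. The integral curve of this field through $(\mathbf w_0,0)$ is $\delta\mapsto(\mathbf w_0,\delta\nabla f(\mathbf w_0))$. For small $\delta$ it stays in $N$, and hence in the image of $\chi$. □

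**Proof of Theorem 2.** By Lemma 8 there is $\mathbf u\in U(\mathbf w_0)$ with $E(\mathbf w_0+\mathbf u)=E(\mathbf z)$. Choose $\sigma$, $\delta$ and $\mathbf c$ as in Lemma 9. The product $D_{1/\delta}\,\Phi_\sigma^{-1}\,\Phi_{\sigma+\mathbf c}$ takes $(\mathbf w_0,0)$ to $(\mathbf w_0+\mathbf u,\delta\mathbf u)$. It contains $2n+1$ drifts, but the last drift of $\Phi_{\sigma+\mathbf c}$ and the first of $\Phi_\sigma^{-1}$ are adjacent and merge. By (4), at most $2n$ steps are needed. □

### Momentum between zero and one

The use of an invariant volume to dispense with backward motion goes back to Lobry (1974).

**Proof of Theorem 3.** Let $G_+$ be the set of maps $\Phi_\sigma$ with nonnegative parameters, and put

$$V(\mathbf x)=\inf_{\Phi\in G_+}E(\Phi\mathbf x).$$

This function is upper semicontinuous, and $E^*\le V\le E$. If $\mathbf x'$ is a limit of points $\Phi\mathbf x$ with $\Phi\in G_+$, then $V(\mathbf x')\ge V(\mathbf x)$, because each map in $G_+$ is continuous.

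For $\lambda\in\{1,2\}$ let $F_t$ be the flow of $X_H$, where $H=P+\lambda E$. It preserves volume and each of the compact sets $\{H\le h\}$. For $t\ge0$ it is the pointwise limit of the symplectic Euler scheme $(D_{t/k}K_{\lambda t/k})^k$ as $k\to\infty$. Hence $V\circ F_t\ge V$. The two sides have the same integral over $\{H\le h\}$, so $V\circ F_t=V$ almost everywhere.

Let $\varphi$ be smooth with compact support. By the last identity, $\int V\,(\varphi\circ F_{-t})$ does not depend on $t\ge0$. Differentiation gives $\int V\,X_H\varphi=0$. Since this holds for both values of $\lambda$,

$$\int V\,X_E\varphi=\int V\,X_P\varphi=0 .$$

Apply these identities to $\varphi\circ K_a$ and $\varphi\circ D_b$. They show that $\int V\,(\varphi\circ K_a)$ and $\int V\,(\varphi\circ D_b)$ do not depend on the real numbers $a$ and $b$. Since kicks and drifts preserve volume, it follows that $V\circ\Phi=V$ almost everywhere for each $\Phi\in G$.

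For almost every $\mathbf x$ we thus have $V(\mathbf x)=V(\Phi\mathbf x)\le E(\Phi\mathbf x)$ simultaneously for all $\Phi$ with rational parameters. By continuity, $V(\mathbf x)\le E(\Phi\mathbf x)$ for all $\Phi\in G$.

Let $\mathbf x=(\mathbf w_0,\Delta\mathbf w_0)$ be such a point, with $\mathbf w_0\in\Omega$. The proof of Theorem 2 provides $\Phi\in G$ with $E(\Phi(\mathbf w_0,0))=E^*$. By (10), $E(\Phi^s\mathbf x)\to E^*$ as $s\to0$. Therefore $V(\mathbf x)=E^*$.

Choose $\sigma$ with positive rational entries such that $E(\Phi_\sigma\mathbf x)<E^*+\varepsilon$. Split all its drifts into pieces of one common small size $b<1$, with zero kicks between the pieces. By (4) we obtain $\alpha_0=b$, $\alpha_t=1$ for $t\ge1$, and learning rates equal to $0$ or to some $a_jb$. These are below $\bar\eta$ if $b$ is small enough. The final cost is continuous in the schedule, so a slight perturbation makes all the required inequalities strict. □

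### Adaptation from observations

We use the center-of-gravity method of Levin (1965) and Newman (1965). It rests on the theorem of Grünbaum (1960): a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e<2^{-1/2}$ of its volume.

**Proof of Theorem 5.** The rule draws $\sigma$ once from the standard Gaussian distribution on $\mathbb R^{2n}$. By Lemmas 8 and 9, almost surely the convex function

$$\phi(\mathbf c)=E(\mathbf w_0+J\mathbf c)$$

attains the value $E^*$ at some $\mathbf c^*$. The constants implied below may depend on $E$, $\mathbf w_0$ and $\sigma$.

A *probe* at $\mathbf c$ applies $D_{1/\delta}\Phi_\sigma^{-1}\Phi_{\sigma+\delta\mathbf c}$ and records the weights $\mathbf y_\delta(\mathbf c)$ together with the cost and gradient there. It then applies the inverse map, which restores the state $(\mathbf w_0,0)$. A probe takes at most $4n$ steps.

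The rule works in phases $k=1,2,4,8,\dots$, with $\delta=2^{-7k}$. Each phase has two parts.

1. Probe the $2n$ coordinate vectors. Form the matrix $\tilde J$ whose columns are the resulting displacements from $\mathbf w_0$.
2. Let $Q$ be the ball $B_k$ of radius $2^k$ around $0$ in $\mathbb R^{2n}$. Repeat the following $10nk$ times. Probe the centroid $\mathbf c$ of $Q$ and compute $\mathbf g=\tilde J^{\,T}\nabla E(\mathbf y_\delta(\mathbf c))$. Remove from $Q$ all $\mathbf c'$ with $\mathbf g\cdot(\mathbf c'-\mathbf c)>0$. If $\mathbf g=0$, remove an arbitrary open half-space whose boundary passes through $\mathbf c$.

By (7), $\tilde J=J+O(2^{-7k})$, and $\mathbf y_\delta(\mathbf c)=\mathbf w_0+J\mathbf c+O(2^{-5k})$ on $B_k$. The gradient of $E$ is Lipschitz, so it is $O(2^k)$ at the points involved. Hence, uniformly on $B_k$,

$$E(\mathbf y_\delta(\mathbf c))=\phi(\mathbf c)+O(2^{-4k}),\qquad \mathbf g=\nabla\phi(\mathbf c)+O(2^{-5k}). \tag{11}$$

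At the end of the phase, $Q$ has at most the fraction $2^{-5nk}$ of the volume of $B_k$. For large $k$, the ball of radius $2^{-k}$ around $\mathbf c^*$ lies in $B_k$ and has the fraction $2^{-4nk}$ of its volume. So some point $\mathbf c'$ of this small ball was removed at some probe $\mathbf c$, and there $\mathbf g\cdot(\mathbf c'-\mathbf c)\ge0$.

Since $\nabla\phi$ is Lipschitz and vanishes at $\mathbf c^*$, we have $\phi(\mathbf c')=E^*+O(2^{-2k})$. Convexity and (11) now give

$$\phi(\mathbf c)\le\phi(\mathbf c')-\nabla\phi(\mathbf c)\cdot(\mathbf c'-\mathbf c)\le E^*+O(2^{-2k}).$$

By (11) again, for all large $k$ the orbit visits a point of cost at most $E^*+2^{-k}$ during phase $k$.

Phase $k$ takes at most $4n(2n+10nk)\le48n^2k$ steps, so it is complete by step $96n^2k$. Given a large $T$, let $k$ be the largest power of two with $96n^2k\le T$. Then $k>T/(192n^2)$, and (8) follows. □
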